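# Moving Target Defense Against a Probing Attacker: A Polylogarithmic Approximation by Nested Clocks for Metric Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov game models of spatial-temporal moving target defense tell the attacker each configuration as soon as the defender leaves it. We remove this assumption and study a forward-looking attacker who locates the system only by attacking it. We assume metric migration costs with a common updating cost, exponential attack times, and a fixed number of attacker types who maximize the defender's loss.

We prove that a hierarchy of nested clocks, making cheap moves often and expensive moves rarely, is within a factor $\log n\cdot(\log\Gamma)^{O(1)}$ of the best history-dependent strategy with unrestricted timing. Here $n$ is the number of configurations, and $\Gamma$ is the loss from staying compromised for one full search, divided by the updating cost. Linear programming finds the hierarchy. For one type whose attacks each target one configuration, we also give a formula for the optimal cost up to such a factor. An example shows that the number of clocks we use has the optimal order, and that revealing past configurations can raise the optimal cost from $O(\log^2 n)$ to $\Omega(\sqrt{n/\log n})$.

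## 1 Introduction

In moving target defense (MTD), a defender keeps changing the configuration of a system so that an attacker's knowledge goes out of date. Each change has a price that depends on the two configurations involved. She must therefore decide where to move and when. Zhuang et al. [17] list both decisions among the basic problems of the subject.

Li, Shen and Zheng [11] treat the two decisions jointly in a Markov Stackelberg game (MSG). They obtain a semi-Markov decision process by assuming that the attacker is told each configuration once the defender leaves it, even if he never found it. He can then act myopically. This worst-case assumption removes a central benefit of MTD, which is that an attacker who has lost the system stays lost for a while.

Without the assumption, the game is one of search and tracking. A successful attack reveals the configuration. If the defender then moves a short distance, the attacker soon finds her again. A long move shakes him off, but it is expensive, and stealth prevents her from knowing when it is needed. The relevant state is now the attacker's belief, which she cannot observe, so value iteration over configurations no longer applies.

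**Our contributions.** We solve this game up to polylogarithmic factors. Throughout, migration costs are metric with a common updating cost, periods may have any length, and attack times are exponential. Losses depend on the configuration and the attacker type, and the attacker maximizes them.

- For a fixed number of types, with arbitrary sharing of vulnerabilities, a strategy with $O(\log\Gamma/\log\log\Gamma)$ nested clocks is within $\log n\cdot(\log\Gamma)^{O(1)}$ of the optimum over **all** strategies (Theorem 1). With one type, letting the attacker observe migration times and read the migration log when he breaks in changes the optimum by at most this factor.
- For one type and configuration-specific attacks, an explicit formula gives the optimal cost up to such a factor (Theorem 2). In the formula, the loss halves with each doubling of distance over which the surrounding region takes longer to search than to cross.
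- On an explicit instance the optimal cost is $O(\log^2 n)$, while every single-clock strategy costs $\Omega(\sqrt n)$. A nested-clock strategy needs $\Omega(\log\Gamma/\log\log\Gamma)$ clocks to come within a polylogarithmic factor (Theorem 3).

The main step is to show that an arbitrary strategy, however it uses memory and random timing, can be replaced by a hierarchy of clocks. Our exponents are large, so the guarantees are asymptotic.

## 2 Related Work

Sengupta et al. [15] compute state-independent MTD strategies. Feng et al. [7] allow dependence on the current configuration, Li and Zheng [12] add timing, and the MSG model [11] adds attacker types. In the last three models the attacker observes the previous configuration. The same is true of repeated zero-sum games with switching costs, where stationary strategies are optimal [16].

A second line of work evaluates given defenses against probing. Evans et al. [5] study when rerandomization helps. Maleki et al. [13] and Connell et al. [3] analyze compositions of several defenses. We know of no earlier guarantee against a probing attacker that compares with all strategies under general metric costs.

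Randomizing on several time scales is an established idea. It appears in the unpredictable paths of Benjamini et al. [2] and Häggström and Mossel [8], in the recovery of compromised random number generators [4], and in bandits with movement costs [10]. Our contribution is to prove that it is near-optimal on every instance of our game. We also use random tree embeddings [6], the optimality condition for logarithmic investment [1, 9], and the peeling procedure for graph cores [14].

## 3 Model

### 3.1 System Configuration

The system has a set $S$ of $n\ge2$ configurations. A migration from $i$ to $j$ is instantaneous, costs $m_{ij}$, and ends any current compromise. A migration from $i$ to itself is an update. Time is continuous, and $X_t$ denotes the configuration at time $t$, taken to be right-continuous.

### 3.2 The Attacker

The attacker's type $l\in L$ is drawn once, with probability $\pi_l>0$, and is hidden from the defender. Let $d=|L|$. Type $l$ has a finite set $A_l$ of methods. Method $a$ succeeds against configuration $j$ at rate $r_{aj}\ge0$, so its attack time is exponential.

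At each moment the attacker chooses an effort vector $z\ge0$ on $A_l$ with total at most one, using his past observations and private randomness. Successes occur with intensity $r(z,X_t)$, where
$$r(z,j)=\sum_{a}z_a r_{aj}.$$
A success compromises the system until the next migration. He may continue attacking in the meantime.

While configuration $j$ is compromised, the defender loses $C^l_j\ge0$ per unit time. Let $S_l$ be the set of configurations with $r_{aj}>0$ for some $a\in A_l$. We set $C^l_j=0$ outside $S_l$.

### 3.3 The Defender

A *schedule* consists of an initial configuration and a sequence of migrations, finitely many in each bounded interval. The defender receives no feedback. Her *strategy* is any probability distribution on schedules. She commits to it, and the attacker knows it.

### 3.4 The Stackelberg Game

**Information structure.** We consider two attackers.

- A *weak* attacker observes his successes and learns the current configuration at each of them. He observes nothing else.
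- A *strong* attacker learns the entire past schedule at each success. He also observes the time of every migration, but not its source or destination.

**Defender's optimization problem.** The cost of a strategy is
$$\sup\ \limsup_{T\to\infty}\frac1T\,\mathbb E\big[\text{migration cost plus loss up to time }T\big],$$
where the supremum is over attack strategies, one for each type. Let $\lambda^*$ and $\lambda^*_w$ be the infimum of this cost against strong and weak attackers, respectively. Clearly $\lambda_w^*\le\lambda^*$.

### 3.5 Comparison with the MSG

Our attacker can change methods at any moment and plan ahead, but he gets no free information about configurations. Our defender is not restricted to stationary strategies or bounded periods. The MSG is more general in other respects: it allows arbitrary migration costs and attack time distributions, method-dependent losses, and rewards that differ from losses.

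## 4 Near-Optimal Moving Target Defense

We first replace the migration costs by a tree. We then define a linear program, turn its solutions into strategies, and show that it is feasible whenever any good strategy exists.

### 4.1 Assumptions

**Assumption 1.** The costs are symmetric, satisfy the triangle inequality, and obey $m_{ij}\ge m_{ii}=u>0$ for all $i,j$.

Never migrating costs at most $C_0=\min_j\sum_l\pi_lC^l_j$. We assume $C_0>0$, since the problem is otherwise trivial.

The *search time* $N$ is the least number such that each type has an effort vector $z^l_\top$ with $r(z^l_\top,j)\ge1/N$ on $S_l$. Put
$$\Gamma=\max\{16,\ NC_0/u\}.$$
For a positive integer $K$, let
$$Q=8d(K+2)^2,\qquad M=(K+1)^{d+1},\qquad H=MQ^3,\qquad Z=16dKMH.$$
We fix the least $K$ such that
$$Q^{K-2}\ge 8M\Gamma. \tag{1}$$
For fixed $d$, we have $K=O(\log\Gamma/\log\log\Gamma)$.

### 4.2 Tree Transformation

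**Fact** (Fakcharoenphol, Rao and Talwar [6]). *Given a metric $m$ on $n$ points, one can sample in polynomial time an ultrametric $\hat m$ such that $\hat m_{ij}\ge m_{ij}$ and $\mathbb E\,\hat m_{ij}\le\alpha m_{ij}$ for all $i\ne j$, where $1\le\alpha=O(\log n)$.*

Apply this to the off-diagonal costs, and set $\hat m_{ii}=u$. For $0\le k\le K$, place distinct $i,j$ in the same *level-$k$ cluster* if $\hat m_{ij}<uQ^k$. The clusters form nested partitions of $S$, with singletons at level $0$.

### 4.3 Nested-Clock Algorithm

#### 4.3.1 Additional Notation

**Definition 1.** A *$q$-clock strategy* has periods $\tau_0<\dots<\tau_{q-1}$, each dividing the next, and finite-valued labels $\nu_0,\dots,\nu_q$. The label $\nu_q$ is constant. At every multiple of $\tau_k$, the label $\nu_k$ is redrawn from a fixed distribution that depends only on $\nu_{k+1}$. Higher labels are drawn first. At every multiple of $\tau_0$, the defender migrates to a configuration determined by $\nu_0$.

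The periodic state-independent strategies of [15] are the case $q=1$.

A *marked configuration* is a pair $(j,F)$ with $j\in S$ and $F=(F^l)_{l\in L}$, where $F^l\subseteq\{1,\dots,K\}$. Informally, $k\in F^l$ promises that type $l$ is unlikely to find the system again inside its level-$k$ cluster. The *risk* of the pair is
$$\Phi(j,F)=\sum_l\pi_l\,C^l_j\,Q^{-|F^l|}.$$

Its *level-$k$ label* consists of $k$, the level-$k$ cluster of $j$, and the sets $F^l\cap[k,K]$. We identify a label with the set of pairs that have it. The level-$0$ label determines the pair, and each label determines those above it.

For a level-$k$ label $\nu$, call $(\nu,l)$ *marked* if $k\in F^l$ on $\nu$. Given nonnegative weights $y$ on marked configurations, define
$$\operatorname{load}_y(\nu,l)=K\tau Q^k\max_{a\in A_l}\sum_{(j,F)\in\nu}y(j,F)\,r_{aj}.$$
The linear program $\mathrm{LP}(\tau,\beta)$ asks for a probability vector $y$, supported on pairs of risk at most $\beta$, such that
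$$\operatorname{load}_y(\nu,l)\le y(\nu)\qquad\text{for every marked }(\nu,l). \tag{2}$$

A solution defines a $K$-clock strategy with periods $\tau Q^k$. Fix any level-$K$ label of positive mass, and draw each $\nu_k$ from $y$ conditioned on $\nu_{k+1}$.

#### 4.3.2 The Algorithm

> **Algorithm 1.**
> 1. Sample $\hat m$ and form the clusters.
> 2. For each $\lambda=C_02^{-i}$ in $[C_0/\Gamma,C_0]$, with $i$ an integer, solve $\mathrm{LP}(u/(Z\lambda),8\lambda)$.
> 3. Take the smallest feasible $\lambda$. If it exists and $2KQZ\lambda<C_0$, return its $K$-clock strategy. Otherwise stay forever in a configuration attaining $C_0$.

#### 4.3.3 Theoretical Analysis

**Theorem 1.** *In the model of Section 3, suppose that Assumption 1 holds and $d$ is fixed.*

1. *With probability at least $1/2$, Algorithm 1 returns a strategy whose cost against strong attackers is $O(K^{2d+12}\log n)\cdot\lambda^*$.*
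2. *If $d=1$, the same bound holds with $\lambda_w^*$ in place of $\lambda^*$.*
3. *The running time is polynomial in the input size and in $2^K=\Gamma^{O(1/\log\log\Gamma)}$.*

The proof uses four lemmas. The first shows that the protection from different levels multiplies.

**Lemma 1.** *A solution of $\mathrm{LP}(\tau,\beta)$ gives a strategy of cost at most $KQu/\tau+ed\beta$ against strong attackers.*

*Proof.* Suppose that $k$ is the highest level redrawn at a migration. The migration stays in a level-$(k+1)$ cluster and costs at most $uQ^{k+1}$. Such migrations have rate at most $1/(\tau Q^k)$. Summing over $k<K$ gives $KQu/\tau$.

Now fix a type $l$. A *level-$k$ epoch* is an interval between consecutive multiples of $\tau Q^k$. Let $f_k=|F^l\cap[k+1,K]|$, which is constant during such an epoch, and put
$$V_k=(1+1/K)^k\,\frac{\beta}{\pi_l}\,\tau\,Q^{k+f_k}.$$
We claim that, from any stopping time in a level-$k$ epoch, the expected loss in the rest of the epoch is at most $V_k$. The expectation is conditional on the whole history, including all labels drawn so far.

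For $k=0$ the loss is at most $\tau C^l_j$, and the risk bound gives $\tau C^l_j\le V_0$.

For $k\ge1$, the epoch has a fixed label $\nu_k$ and consists of $Q$ subepochs. If $k\notin F^l$, then $f_{k-1}=f_k$, and the expected loss is at most $QV_{k-1}\le V_k$.

Suppose $k\in F^l$, so that $f_{k-1}=f_k+1$. The current subepoch contributes at most $V_{k-1}$. Each later subepoch starts uncompromised, and all labels below level $k$ are drawn afresh. Given the history before that subepoch, the configuration at each of its times has the law induced by $y(\cdot\mid\nu_k)$.

Migration times are deterministic. The effort that the attacker plans to use until his first success in the subepoch is therefore independent of the fresh labels. By (2), the probability of any success there is at most
$$\tau Q^{k-1}\cdot\frac1{K\tau Q^k}=\frac1{KQ}.$$
After the first success, the remaining expected loss in the subepoch is at most $V_{k-1}$. The total is thus at most $(1+1/K)V_{k-1}=V_k$, which proves the claim.

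Since $f_K=0$, the loss rate against type $l$ is at most $e\beta/\pi_l$. Averaging over types finishes the proof. ∎

**Lemma 2.** *Let $y\ge0$ be supported on pairs of risk at most $\beta$. If the sum of the loads of all marked $(\nu,l)$ is less than the total mass of $y$, then $\mathrm{LP}(\tau,\beta)$ is feasible.*

*Proof.* While some $(\nu,l)$ violates (2), set $y$ to zero on $\nu$. Loads only decrease, so this removes less mass than the initial load of $(\nu,l)$. Each label is removed at most once, so positive mass remains. The constraints are homogeneous, and we normalize. ∎

The next lemma finds an effort vector such that no method does well on the configurations it misses.

**Lemma 3.** *For every distribution $\mu$ on $S$ and every type $l$, there is an effort vector $z$ such that*
$$\sum_{j:\ r(z,j)<\eta}\mu_j\,r_{aj}\le\eta\qquad\text{for all }a\in A_l\text{ and }\eta>0.$$

*Proof.* Only configurations in $S_l$ with $\mu_j>0$ matter, so restrict the sums to these. Let $z$ maximize $\sum_j\mu_j\log r(z,j)$ over the probability simplex. The maximum is attained and finite. Differentiating toward method $a$ gives the Kelly inequality
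$$\sum_j\mu_j\,\frac{r_{aj}}{r(z,j)}\le1.$$
Keep only the terms with $r(z,j)<\eta$. ∎

We now extract a solution of the linear program from an arbitrary strategy.

**Lemma 4.** *Fix $\hat m$ and $0<\lambda\le C_0$, and put $t_k=uQ^k/(8\lambda)$. Suppose that a defender strategy and a time window $W$ of length $t_K$ satisfy the following.*

*(a) The expected $\hat m$-cost of migrations in the interior of $W$ is at most $\lambda t_K$.*

*(b) Every strong attacker who attacks only during $W$ causes expected loss at most $\lambda t_K$ in $W$.*

*Then $\mathrm{LP}(u/(Z\lambda),8\lambda)$ is feasible. If $d=1$, it suffices to assume (b) for weak attackers.*

*Proof.* For $-1\le k\le K$, divide $W$ into half-open blocks of length $t_k$. Choose $t$ uniformly in $W$, independently of the schedule, and let $I_k$ be the level-$k$ block containing $t$. For $k\ge0$, define:

- $J_k$, the part of $I_k$ that precedes $I_{k-1}$;
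- $B_k$, the level-$k$ cluster occupied at the start of $I_k$.

The intervals $J_K,\dots,J_0$ are disjoint, occur in this order, and precede $t$.

*Step 1: Defining the marks.* For each type we maintain a stack of levels. Each level $h$ has an effort vector and a set $U^l_h$ on which that vector succeeds at rate at least $H/t_h$.

Initially the stack contains only $K+1$, with vector $z^l_\top$ and set $U^l_{K+1}=S_l$. This is valid because (1) and $\lambda\le C_0$ imply $1/N\ge H/t_{K+1}$. For $k=K,K-1,\dots,0$, perform two operations.

- **Test.** For each type $l$, pop the top entry $h$ if the schedule spends less than $t_{k-1}$ of the interval $J_k$ in $U^l_h$. Repeat until the top entry passes or the stack is empty.
- **Push**, if $k\ge1$. The *context* $c_k$ consists of $k$, $B_k$, and the lists of levels now on the $d$ stacks. For each value $c$ and type $l$, let $z^l_c$ be given by Lemma 3 for the law of $X_t$ conditional on $c_k=c$. Choose it arbitrarily if $c$ has probability zero. Push $k$ on every stack, with vector $z^l_{c_k}$ and set
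$$U^l_k=\{j:r(z^l_{c_k},j)\ge H/t_k\}.$$

The construction is not circular, since $c_k$ depends only on vectors chosen at higher levels. The following property is immediate from the order of the intervals.

> (P) The cluster $B_k$, the stacks before the test at level $k$, and all sets $U^l_h$ with $h>k$ are determined by $I_k$ and the schedule up to the start of $I_k$.

Let $F^l$ be the set of levels in $\{1,\dots,K\}$ that are ever popped from the stack of type $l$.

*Step 2: Good outcomes.* Call the schedule and the time $t$ *good* if

- (i) for each $0\le k\le K$, no migration in the interior of $I_k$ has $\hat m$-cost at least $uQ^k$;
- (ii) $X_t\notin U^l_h$ whenever $h$ is popped from the stack of type $l$.

Under (i), the system stays in $B_k$ throughout $I_k$, and no migration occurs inside $I_0$.

A migration of $\hat m$-cost $x$ violates (i) only for times in one block of length at most $t_0x/u$. By (a), condition (i) fails with probability at most $\lambda t_0/u=1/8$.

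For (ii), fix $l$ and $h>k$, and condition on the schedule and $I_k$. By (P), the set $U^l_h$ is then fixed. Suppose that $h$ is popped at level $k$ although $X_t\in U^l_h$. Then $t$ is among the first $2t_{k-1}$ time units that the schedule spends in $U_h^l$ during $I_k$. This has probability at most $2/Q$. Hence (ii) fails with probability at most $d\binom{K+2}{2}\cdot 2/Q\le1/8$.

A good outcome therefore has probability at least $3/4$.

*Step 3: A tracking attack.* We construct an attack with the following property. For every good outcome with $C^l_{X_t}>0$,
$$\Pr(\text{compromised at }t\mid\text{schedule},\,t,\,l)\ge\tfrac12\,Q^{-|F^l|}. \tag{3}$$

A strong attacker of type $l$ always devotes a share $1/M$ of his effort to $z^l_\top$. Once he has succeeded in the current level-$k$ block, where $1\le k\le K$, property (P) tells him $B_k$ and the stacks before the test at level $k$. Each stack has at most $K$ entries, so the test can produce at most $(K+1)^d$ contexts $c$. For the rest of the block he devotes a share $1/M$ to each corresponding $z^l_c$. This is feasible because $1+K(K+1)^d\le M$.

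Fix a good outcome with $C^l_{X_t}>0$. Then $X_t\in S_l$, so (ii) shows that $K+1$ is never popped. Write the final stack as $K+1=k_0>k_1>\dots>k_{p-1}$, and set $k_p=0$. The gaps $g_i=k_i-k_{i+1}-1$ sum to $|F^l|$. The number of positive gaps is the number $\rho(F^l)$ of maximal runs of consecutive integers in $F^l$.

Entry $k_i$ passed the test at level $k_{i+1}$. Thus the schedule spends at least $t_{k_{i+1}-1}$ of $J_{k_{i+1}}$ in $U^l_{k_i}$. If $i=0$, or if the attacker has succeeded in $J_{k_i}$, he uses the vector of entry $k_i$ throughout $J_{k_{i+1}}$. His integrated success intensity there is then at least
$$\frac1M\cdot\frac{H}{t_{k_i}}\cdot t_{k_{i+1}-1}=Q^{1-g_i}.$$
The conditional probability of a success in $J_{k_{i+1}}$ is therefore at least $1-e^{-Q}$ if $g_i=0$, and at least $\frac12Q^{1-g_i}$ otherwise. Since $(K+1)e^{-Q}\le1/4$, he succeeds in all of $J_{k_1},\dots,J_{k_p}$ with probability at least
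$$\tfrac34\,(Q/2)^{\rho(F^l)}\,Q^{-|F^l|}. \tag{4}$$
The last success lies in $J_0$, so the compromise lasts until $t$. This proves (3).

For $d=1$, a weak attacker uses the surplus in (4) to guess the marks. He draws $G\subseteq\{1,\dots,K\}$ with probability proportional to $(2/Q)^{\rho(G)}$. The normalizing constant is
$$\sum_{\rho\ge0}\binom{K+1}{2\rho}(2/Q)^\rho\le\cosh\big((K+1)\sqrt{2/Q}\big)\le\cosh(1/2)<3/2.$$
He devotes a share $1/M$ to $z_\top$. After his first success, he also devotes a share $1/M$ for each $1\le k\le K$ to one vector $z_c$. The context $c$ consists of $k$, the level-$k$ cluster of the last configuration he saw, and the stack $\{k+1,\dots,K+1\}\setminus G$.

Suppose $G=F$. For $1\le i<p$, the guessed stack at level $k_i$ is correct because $k_i$ is never popped. After a success in $J_{k_i}$, the cluster is correct for the rest of $I_{k_i}$ by (i). So (4) holds conditional on $G=F$. Multiplying by $\Pr(G=F)\ge\frac23(2/Q)^{\rho(F)}$ gives (3) again.

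*Step 4: Feasibility.* By (3) and (b),
$$\mathbb E\big[\mathbf 1_{\rm good}\,\Phi(X_t,F)\big]\le2\lambda.$$
Good outcomes of risk above $8\lambda$ thus have probability at most $1/4$. For each pair of risk at most $8\lambda$, let $y$ be the probability that the outcome is good and $(X_t,F)$ equals that pair. The total mass of $y$ is at least $1/2$.

Say that a level-$k$ context $c$ *leads to* a level-$k$ label $\nu$ if some good outcome has $c_k=c$ and $(X_t,F)\in\nu$. By (i), $c$ determines the cluster of $\nu$. After $k$ is pushed, each stack holds at most $K$ entries other than $K+1$. Entries leave from the top, so $F^l\cap[k,K]$ is determined by $c$ and the number of these entries that are eventually popped. Hence each context leads to at most $(K+1)^d$ labels.

Let $(\nu,l)$ be marked at level $k$. By (ii), every outcome counted in $y(\nu)$ has $X_t\notin U^l_k$. With $\tau=u/(Z\lambda)$, Lemma 3 gives
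$$\operatorname{load}_y(\nu,l)\le K\tau Q^k\,\frac H{t_k}\sum_{c\text{ leads to }\nu}\Pr(c_k=c)=\frac1{2dM}\sum_{c\text{ leads to }\nu}\Pr(c_k=c).$$
Summed over types, levels and labels, the loads total at most $dK(K+1)^d/(2dM)<1/2$. Lemma 2 completes the proof. ∎

*Proof of Theorem 1.* Let $\lambda^\circ$ denote $\lambda^*$ in part 1 and $\lambda^*_w$ in part 2.

We first bound $\lambda^\circ$ from below. Let each type use $z^l_\top$ throughout, and consider an interval of length $2N$. If it contains a migration, the cost is at least $u$. Otherwise each type with positive loss succeeds in the first half with probability above $1/2$, so the expected loss is at least $NC_0/2$. Therefore
$$\lambda^\circ\ge\min\{u/(2N),\ C_0/4\}\ge C_0/(4\Gamma).$$

By Lemma 1, a feasible value $\lambda$ in Algorithm 1 gives cost at most $(KQZ+8ed)\lambda\le2KQZ\lambda$. The output never costs more than $C_0$, so we are done if $C_0<6\alpha\lambda^\circ$. Otherwise the algorithm tries some $\lambda\in[6\alpha\lambda^\circ,12\alpha\lambda^\circ)$.

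Take a strategy of cost at most $2\lambda^\circ$, and divide time into windows of length $t_K$. For each window, add its expected migration cost to the supremum of the expected loss from attacks confined to it. In some window this sum is at most $3\lambda^\circ t_K$. If not, concatenating nearly optimal attacks would give average cost above $2\lambda^\circ$.

This window satisfies (b) and does not depend on $\hat m$. By Markov's inequality, it satisfies (a) with probability at least $1/2$ over $\hat m$. In that event Lemma 4 applies, and the output costs at most
$$24\alpha KQZ\,\lambda^\circ=O(K^{2d+12}\log n)\,\lambda^\circ.$$
Finally, there are $O(\log\Gamma)$ programs, each with at most $n2^{dK}$ variables and at most $Kn2^{dK}\sum_l|A_l|$ constraints from (2). ∎

### 4.4 A Formula for the Optimal Cost

Suppose that there is one type and that each method targets one configuration, as in [12]. Method $j$ has rate $1/w_j$ against configuration $j$ and rate zero elsewhere. Write $w(U)=\sum_{j\in U}w_j$, so that $N=w(S)$. Let $\mathrm{Ball}(j,x)=\{i:m_{ij}\le x\}$.

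A defender who spends $v$ per unit time needs time $x/v$ to travel distance $x$. For $j\in U\subseteq S$, define
$$b_v(j,U)=\int_u^\infty\mathbf 1\Big\{w\big(U\cap\mathrm{Ball}(j,x)\big)\ge \frac xv\Big\}\,\frac{dx}{x}.$$
This is the logarithmic length of the set of radii at which searching is no faster than traveling. Put
$$\Lambda=\inf\Big\{v>0:\ \text{some nonempty }U\text{ has }C_j\,e^{-b_v(j,U)}\le v\text{ for all }j\in U\Big\}.$$

**Theorem 2.** *Under Assumption 1, with one type and configuration-specific attacks,*
$$\frac{\Lambda}{O(K^{13}\log n)}\le\lambda_w^*\le\lambda^*\le O(K^{8}\log n)\,\Lambda .$$
*Moreover, $\Lambda$ can be computed within a factor of two in polynomial time.*

*Proof.* **Lower bound.** A singleton $U$ shows that $\Lambda\le C_0$. By the proof of Theorem 1, either $C_0<6\alpha\lambda^*_w$ and we are done, or some tree admits a solution of $\mathrm{LP}(\tau,8\lambda)$ with $\tau=u/(Z\lambda)$ and $\lambda\le12\alpha\lambda^*_w$.

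Let $U$ be the set of configurations used by this solution, and let $v=uQ/\tau=QZ\lambda$. Take $(j,F)$ in its support and $k\in F$, and let $B$ be the level-$k$ cluster of $j$. By (2), each configuration $i$ has conditional probability at most $w_i/(K\tau Q^k)$ given the level-$k$ label. Summing over $i$ gives $w(U\cap B)\ge\tau Q^k$.

Every radius in $[uQ^k,uQ^{k+1}]$ therefore counts toward $b_v(j,U)$. It follows that
$$C_je^{-b_v(j,U)}\le C_jQ^{-|F|}\le8\lambda\le v.$$
Thus $\Lambda\le12\alpha QZ\lambda^*_w$.

**Upper bound.** Let $U$ satisfy the defining condition for some $v\le C_0$. Put
$$\kappa=8\alpha K,\qquad x_k=uQ^k/\kappa,\qquad \tau=\frac{u}{4K^2Q\kappa v}.$$
A point of $\mathrm{Ball}(j,x_k)$ lies outside the level-$k$ cluster of $j$ with probability at most $\alpha/\kappa=1/(8K)$. Call $j\in U$ *intact* if, for every $1\le k\le K$, that cluster contains at least half the weight of $U\cap\mathrm{Ball}(j,x_k)$. By Markov's inequality and a union bound, $j$ is intact with probability at least $3/4$. Fix a tree in which the intact points have weight at least $\frac34w(U)$.

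Let $F(j)$ contain $k\in\{1,\dots,K\}$ when the level-$k$ cluster $B$ of $j$ satisfies
$$w(U\cap B)\ge2K^2\tau Q^k=\frac{x_{k-1}}{2v}.$$
If $j$ is intact and some radius in $(x_{k-1},x_k]$ counts toward $b_v(j,U)$, then $k\in F(j)$. Every counted radius exceeds $x_0$ and is at most $Nv\le u\Gamma\le\kappa x_K$. Hence
$$b_v(j,U)\le|F(j)|\ln Q+\ln\kappa,$$
and $(j,F(j))$ has risk at most $\kappa v$.

Give this pair mass $w_j/w(U)$ for each intact $j$. Each level-$k$ cluster $B$ carries at most one level-$k$ label of positive mass. If that label is marked, its load is at most
$$\frac{K\tau Q^k}{w(U)}\le\frac{w(U\cap B)}{2K\,w(U)}.$$
The loads total at most $1/2$, and the mass is at least $3/4$. Lemmas 2 and 1 give $\lambda^*\le(4K^3Q^2+e)\kappa v$. Take the infimum over $v$.

**Computation.** The quantity $b_v(j,U)$ is nondecreasing in $U$ and in $v$. To test a rational $v$, start from $U=S$ and repeatedly delete a point that violates the condition. No point of a valid set is ever deleted, so $v$ is valid exactly when some point survives. Each test is exact, since $e^{-b_v}$ is a product of at most $n$ ratios of rational numbers. Finally, $e^{b_v}\le\Gamma$ for $v\le C_0$, so $\Lambda\in[C_0/\Gamma,C_0]$. Repeated halving completes the computation. ∎

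**Example.** Suppose that all losses are equal and that the system has layers, such as port, address and host. Around every configuration, let the ball of radius $x\in[R_h,R_{h+1})$ have weight $N_h$, where $R_0=u$ and the last interval is unbounded. Then $U=S$ is best. If $R_h\le vN_h\le R_{h+1}$ for all $h$, we get
$$e^{-b_v}=\prod_h\frac{R_h}{vN_h}.$$
Each layer contributes its own factor: the time needed to pay for one move, divided by the time needed to search the layer.

## 5 Analytical Evaluation

### 5.1 Benchmarks and Settings

Consider the address space $S=\{0,1\}^D$, with $D\ge2$ and $n=2^D$. Let $m_{ij}=2^h$, where $h$ is the highest position at which $i$ and $j$ differ, and $h=0$ if $i=j$. There is one type, attacks are configuration-specific with $w_j=1$, and $C_j=n$. Thus $\Gamma=n^2$.

We compare the optimum with two benchmarks. The first limits the number of clocks. The second gives our attacker the information assumed in the MSG.

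### 5.2 Results

**Theorem 3.** *On this instance:*

1. *$\lambda^*\le D^2+e$.*
2. *If a $q$-clock strategy has cost at most $\lambda$ against weak attackers, where $\lambda\ge1$, then $n\le2\lambda(600q^2\lambda)^q$.*
3. *If the attacker is told the previous configuration at every migration, then every strategy costs at least $\sqrt{n/(2D+2)}$.*

By part 2, one clock costs $\Omega(\sqrt n)$, and polylogarithmic cost requires $q=\Omega(\log\Gamma/\log\log\Gamma)$. This matches the number of clocks in Theorem 1.

*Proof.* **Part 1.** Let $\tau=2/D$, and redraw bit $h$ uniformly at every multiple of $\tau2^{h-1}$. Migrations whose highest redrawn bit is $h$ cost at most $2/\tau=D$ per unit time. The total migration rate is at most $D^2$.

In the second half of an epoch of length $\tau2^h$, bits $1,\dots,h$ are fresh. The probability of a success there is at most $\tau2^{h-1}2^{-h}=1/D$. The induction in Lemma 1 now gives $V_h=(1+1/D)V_{h-1}$, with $V_0=n\tau$. The loss rate is at most $V_D/(\tau2^D)\le e$.

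**Part 2.** Consider the ticks of clock $k$ that are not ticks of a higher clock. They have rate at least $1/(2\tau_k)$. At each of them, the old and new configurations are independent and identically distributed given $\nu_{k+1}$. Their expected migration cost is therefore at most $2\lambda\tau_k$.

By Markov's inequality, there is a ball $B_k$ of radius $R_k=16q\lambda\tau_k$, determined by $\nu_{k+1}$, that misses the current configuration with probability at most $1/(8q)$. It has at most $R_k$ points, and each of its points is a center. Put $B_{-1}=S$.

The attacker runs $q$ searches. Search $k$ puts effort $1/(qR_k)$ on each point of a ball of radius $R_k$. He attributes each success to a search at random, in proportion to the effort it put on the configuration found. Search $q-1$ uses the known ball $B_{q-1}$. In each epoch of clock $k\ge1$, search $k-1$ waits for the first success of search $k$ and then uses the ball around the configuration found.

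For a time $t$, let $J_k$ be the part of its clock-$k$ epoch before its clock-$(k-1)$ epoch. Let $J_0$ be the part of its clock-$0$ epoch before $t$. At least a fraction $3^{-q}$ of all times have $|J_k|\ge\tau_k/2$ for every $k$. Fix such a time. By Markov's inequality and a union bound, with probability at least $1/2$ the schedule spends at least half of each $J_k$ in $B_k\cap B_{k-1}$.

Fix such a schedule. Suppose that search $k$ uses $B_k$ throughout the clock-$k$ epoch of $t$. Its integrated intensity there is at most $\tau_k/(qR_k)\le1$. Its first success in the epoch therefore occurs in $J_k$, at a configuration in $B_{k-1}$, with probability at least
$$e^{-1}\cdot\frac{\tau_k}{4}\cdot\frac1{qR_k}=\frac1{64eq^2\lambda}.$$
For $k\ge1$, search $k-1$ then uses $B_{k-1}$. For $k=0$, the system is then compromised at $t$. Multiplying these bounds gives $\lambda\ge\frac n2(192eq^2\lambda)^{-q}$, and $192e<600$.

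**Part 3.** After a migration from $i$, the attacker puts effort $1/((D+1)m_{ij})$ on each $j$. This is feasible because $\sum_j1/m_{ij}=1+D/2$.

Consider a period of length $\theta$ that begins with a migration of cost $R$. A success occurs in its first half with probability at least $\frac12\min\{1,\theta/((2D+2)R)\}$. The expected cost of the period is therefore at least
$$R+\frac{n\theta}4\min\Big\{1,\frac{\theta}{(2D+2)R}\Big\}\ge\theta\min\Big\{\frac n4,\sqrt{\frac n{2D+2}}\Big\}=\theta\sqrt{\frac n{2D+2}},$$
by the arithmetic-geometric mean inequality. The same bound holds for a period cut off by the horizon. Treat the initial period as following an unpaid migration from a fixed configuration, which changes the total by at most $n$. Summing over periods proves the claim. ∎

## 6 Conclusions

We studied where and when to move against an attacker who must find the system himself. For metric costs with a common updating cost, exponential attack times, and a fixed number of loss-maximizing types, nested clocks are optimal up to a polylogarithmic factor. Their migration costs add across scales, while their reductions in loss multiply. A model that reveals every past configuration can miss this effect and overstate the cost of defense by a polynomial factor.

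We have not optimized the exponents, and we do not know whether a constant-factor approximation is possible. Asymmetric costs, minimum period lengths, general attack time distributions, general-sum payoffs, and an unbounded number of types remain open.
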